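# A Short Analysis of Active Learning with an ERM Oracle

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An active learner sees unlabeled examples for free and pays for each label it requests. It should predict about as well as a learner that sees every label, while requesting few of them. We study this problem for binary classification with a finite hypothesis class, i.i.d. data, and arbitrary label noise.

The classical strategy requests a label only when the hypotheses still in contention disagree about it [4]. Its noise-tolerant versions [1, 5] enforce membership in a candidate set, which is computationally burdensome. Beygelzimer, Hsu, Langford, and Zhang [2] proposed an algorithm that needs only an empirical risk minimization (ERM) oracle with at most one constraint, and that fills in unrequested labels with its own predictions. They stated a consistency theorem and a label complexity theorem, and sketched the proofs. Hsu [7] analyzes this approach under the name Oracular CAL. Related importance-weighted algorithms, with longer analyses, appear in [3] and [8].

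The difficulty is that the filled-in sample is not i.i.d., and the deviation of an error difference depends on the hypothesis. The argument of [2] therefore keeps a candidate set inside the analysis. A three-part induction shows that a hypothesis which leaves this set is significantly suboptimal and never minimizes the empirical error again.

Here we prove both theorems without that machinery, for the same algorithm and its query-count threshold, with a sufficiently large constant where [2] leaves one unspecified. Let $A$ count the examples on which a hypothesis is wrong and the optimal hypothesis is right, and let $B$ count the reverse. We track $\sqrt A-\sqrt B$ in place of $A-B$. Its deviation bound is the same for all hypotheses, and filling in the optimal hypothesis's labels can only increase it. One inequality thus passes unchanged from the i.i.d. sample to the filled-in one, and the induction shrinks to a single step. The only probabilistic tool is a Chernoff bound, which we prove. We also correct the exponent in a low-noise bound stated after the theorems of [2].

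The ingredients are not new. The square-root Chernoff bound goes back to Okamoto [9], the two one-sided counts are used in [5], and the favorable bias of filled-in labels is Lemma 1 of [2]. Our contribution is to combine them so that no candidate set needs to be controlled. We know the analysis in [7] only through its description in [8], so our step-by-step comparison is with [2].

## 2 Preliminaries

Examples $(x_1,y_1),(x_2,y_2),\ldots$ are drawn independently from a distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$, and $Z_n$ consists of the first $n$ of them. The class $H$ of maps $\mathcal X\to\{\pm1\}$ is finite, with $|H|\ge2$. Write $\mathrm{err}(h):=\Pr[h(x)\ne y]$, fix a minimizer $h^*\in H$, and put $\nu:=\mathrm{err}(h^*)$. For a confidence parameter $\delta\in(0,1)$ and $n\ge1$, let

$$a_n:=\ln\frac{8|H|\,n(n+1)}{\delta}.$$

This lies between $\ln(|H|n/\delta)$ and $5\ln(|H|n/\delta)$.

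## 3 Algorithm

We restate the algorithm of [2] using mistake counts. After $n$ rounds it holds a multiset $\tilde Z_n$ of $n$ labeled examples, and $Q_n$ is the part whose labels were queried. Let $L_n(h)$ be the number of mistakes of $h$ on $\tilde Z_n$. Start with $\tilde Z_0:=\emptyset$ and $D_0:=0$. In round $t=1,2,\ldots$:

1. Receive $x_t$.
2. Let $h_t$ minimize $L_{t-1}$ over $H$, and let $h'_t$ minimize it subject to $h'_t(x_t)\ne h_t(x_t)$.
3. If $h'_t$ does not exist, or $L_{t-1}(h'_t)-L_{t-1}(h_t)>D_{t-1}$, *synthesize* a label by adding $(x_t,h_t(x_t))$ to the sample. Otherwise query $y_t$ and add $(x_t,y_t)$.

We allow any threshold $D_n$, determined by the first $n$ rounds, that satisfies

$$4\sqrt{a_n|Q_n|}\ \le\ D_n\ \le\ c\left(a_n+\sqrt{a_n|Q_n|}\right)\qquad(n\ge1)\tag{1}$$

for a constant $c\ge4$. The $O(\cdot)$ notation hides dependence on $c$ only.

In the notation of [2], $D_n=n\Delta_n$, where $\Delta_n$ is a constant multiple of $\alpha_n+\sqrt{\alpha_n|Q_n|/n}$ and $\alpha_n=\ln(|H|n/\delta)/n$. Every multiplier of at least $9$ satisfies (1). That paper derives this threshold from an idealized one, $5\bar\beta_n$, which depends on $h^*$. The appendix covers the idealized threshold as well.

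Step 3 has a convenient description in terms of the near-minimizers

$$V_n:=\{h\in H: L_n(h)\le L_n(h_{n+1})+D_n\}.$$

Round $n+1$ queries exactly when two members of $V_n$ disagree on $x_{n+1}$. Otherwise it synthesizes their common prediction. In particular, that label is $h^*(x_{n+1})$ whenever $h^*\in V_n$.

## 4 Analysis

We begin with the deviation bound.

**Lemma 1.** *Let $S$ be a sum of independent $\{0,1\}$-valued random variables, let $m:=\mathbb ES$, and let $s>0$. Each of the events $\sqrt S>\sqrt m+s$ and $\sqrt S<\sqrt m-s$ has probability at most $e^{-s^2}$.*

*Proof.* Let $u:=\sqrt m\pm s$, according to the event. If $m=0$ or $u\le0$, the event has probability zero. Otherwise put $\eta:=2\ln(u/\sqrt m)$, so that the event implies $\eta S\ge\eta u^2$. Since $\mathbb Ee^{\eta S}\le e^{m(e^\eta-1)}=e^{u^2-m}$, Markov's inequality bounds its probability by $e^{u^2-m-\eta u^2}$. The inequality $\ln v\ge1-1/v$ gives $\eta u^2\ge2u^2-2u\sqrt m$, so the exponent is at most $-(u-\sqrt m)^2=-s^2$. ∎

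For $h\in H$, define

$$p:=\Pr[h(x)\ne y=h^*(x)],\qquad q:=\Pr[h(x)=y\ne h^*(x)].$$

Let $A_n$ and $B_n$ count the examples of these two kinds in $Z_n$, and let $\tilde A_n$ and $\tilde B_n$ count them in $\tilde Z_n$. The dependence on $h$ is left implicit. Then

$$p-q=\mathrm{err}(h)-\nu\ge0,\qquad q\le\nu,\qquad \tilde A_n-\tilde B_n=L_n(h)-L_n(h^*).$$

Let $\mathcal E$ be the event that, for all $h\in H$ and $n\ge1$,

$$\left|\sqrt{A_n}-\sqrt{np}\right|\le\sqrt{a_n}\qquad\text{and}\qquad\left|\sqrt{B_n}-\sqrt{nq}\right|\le\sqrt{a_n}.$$

By Lemma 1, $\mathcal E$ fails with probability at most $4|H|\sum_ne^{-a_n}=\delta/2$. On $\mathcal E$,

$$\left|\left(\sqrt{A_n}-\sqrt{B_n}\right)-\sqrt n\left(\sqrt p-\sqrt q\right)\right|\le2\sqrt{a_n}.\tag{2}$$

The next lemma records the favorable bias separately for the two counts.

**Lemma 2.** *If the labels synthesized in the first $n$ rounds agree with $h^*$, then for every $h\in H$,*

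$$\tilde A_n\ge A_n,\qquad\tilde B_n\le B_n,\qquad\tilde B_n\le|Q_n|.$$

*Proof.* A queried example is counted identically in both samples. A synthesized example never counts toward $\tilde B_n$, because $h^*$ is right on it. It counts toward $\tilde A_n$ whenever $h(x)\ne h^*(x)$, and hence whenever it counts toward $A_n$. ∎

We can now show that the hypothesis of Lemma 2 always holds on $\mathcal E$.

**Lemma 3.** *On $\mathcal E$, we have $h^*\in V_n$ for all $n\ge0$. Hence every synthesized label agrees with $h^*$.*

*Proof.* We have $V_0=H$. Suppose $h^*$ lies in $V_0,\ldots,V_{n-1}$, so that Lemma 2 applies at time $n$. Take $h=h_{n+1}$, for which $\tilde A_n\le\tilde B_n\le|Q_n|$. By Lemma 2, inequality (2), and $p\ge q$,

$$\sqrt{\tilde B_n}-\sqrt{\tilde A_n}\ \le\ \sqrt{B_n}-\sqrt{A_n}\ \le\ 2\sqrt{a_n}.\tag{3}$$

Multiplying by $\sqrt{\tilde B_n}+\sqrt{\tilde A_n}\le2\sqrt{|Q_n|}$ gives $L_n(h^*)-L_n(h_{n+1})\le4\sqrt{a_n|Q_n|}\le D_n$. ∎

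Both theorems rest on one consequence. On $\mathcal E$, suppose $L_n(h)\le L_n(h^*)+g$ for some $n\ge1$ and $g\ge0$. Lemmas 2 and 3 give $A_n\le B_n+g$, so $\sqrt{A_n}-\sqrt{B_n}\le\sqrt g$. By (2) and $q\le\nu$, both

$$\sqrt{np}\le\sqrt{nq}+2\sqrt{a_n}+\sqrt g\qquad\text{and}\qquad np\le3(n\nu+4a_n+g).\tag{4}$$

Consistency is the case $g=0$.

**Theorem 1.** *Assume (1). With probability at least $1-\delta$, for all $T\ge1$,*

$$\mathrm{err}(h_{T+1})\le\nu+4\sqrt{\frac{\nu a_T}{T}}+\frac{4a_T}{T},\qquad\text{where }a_T=O\bigl(\log(T|H|/\delta)\bigr).$$

*Proof.* Apply the first inequality of (4) to $h=h_{T+1}$ with $g=0$, and square it. This gives $T(p-q)\le4\sqrt{Tqa_T}+4a_T$, and $q\le\nu$. ∎

Label complexity is measured by Hanneke's disagreement coefficient [6]. Let $d(h):=\Pr[h(x)\ne h^*(x)]=p+q$. Let $\mathrm{Dis}(r)$ be the set of points at which some $h\in H$ with $d(h)\le r$ differs from $h^*$, and define

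$$\theta:=\sup_{r>0}\frac{\Pr[x\in\mathrm{Dis}(r)]}{r}.$$

**Theorem 2.** *Assume (1), and let $T\ge2$. With probability at least $1-\delta$,*

$$|Q_T|=O\left(\theta\nu T+\theta^2\log(|H|T/\delta)\log^2T\right)=O\left(\theta\nu T+\theta^2\log(|H|/\delta)\log^3T\right).$$

*Proof.* If $d(h)=0$ for all $h$, then almost surely nothing is queried. Otherwise, taking $r=d(h)>0$ shows that $\theta\ge1$. Put $a:=a_T$ and $\lambda:=1+\ln T$, and define the deterministic quantities

$$K:=32\,\theta\nu T+(144\,c\,\theta\lambda)^2a,\qquad r_t:=4\nu+\frac{18c\sqrt{aK}}{t}.$$

Let $W_t$ be the number of rounds $i\le t$ with $x_i\in\mathrm{Dis}(r_i)$. This is a sum of independent indicators, and

$$\mathbb EW_T\le\theta\sum_{t\le T}r_t\le4\theta\nu T+18c\,\theta\lambda\sqrt{aK}\le\frac K8+\frac K8.$$

Since also $a\le K/4$, Lemma 1 gives $W_T\le K$ except with probability $e^{-a}\le\delta/2$. Assume this event and $\mathcal E$. We show by induction that $|Q_t|\le W_t$ for $t\le T$, starting from $|Q_0|=W_0=0$.

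Suppose $|Q_{t-1}|\le W_{t-1}\le K$. We claim that every $h\in V_{t-1}$ has $d(h)\le r_t$. For $t=1$ this holds because $r_1\ge1$. For $n=t-1\ge1$, the second inequality of (4) with $g=D_n$ gives

$$n\,d(h)\le4n\nu+12a+3D_n.\tag{5}$$

By (1) and $a\le K$, we have $12a+3D_n\le9c\sqrt{aK}$. Since $n\ge t/2$, the claim follows.

If round $t$ queries, some member of $V_{t-1}$ differs from $h^*$ at $x_t$, so $x_t\in\mathrm{Dis}(r_t)$. Thus $|Q_t|\le W_t$, and finally $|Q_T|\le K$. ∎

The theorem in [2] bounds the "expected" number of queries on an event of probability $1-\delta$. On our event the count itself is at most $K$, and so is its conditional expectation. On the same event, the query probabilities given the past sum to at most $\theta\sum_tr_t\le K/4$. Either reading of that statement therefore follows.

This completes the proof of the two theorems. We end with the low-noise case. Suppose that $d(h)\le\kappa\,(\mathrm{err}(h)-\nu)$ for all $h\in H$, where $\kappa\ge1$.

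**Proposition 1.** *Under this condition and (1), for $T\ge2$, with probability at least $1-\delta$,*

$$|Q_T|=O\left(\kappa^2\theta^2\log(|H|T/\delta)\log^2T\right).$$

*Proof.* Repeat the last proof with $K:=(144c\,\kappa\theta\lambda)^2a$ and $r_t:=18c\,\kappa\sqrt{aK}/t$. Only the claim about $d(h)$ needs a new argument. On $\mathcal E$,

$$A_n\ge np-2\sqrt{anp}\qquad\text{and}\qquad B_n\le nq+2\sqrt{anq}+a.$$

For $h\in V_n$ we also have $A_n-B_n\le D_n$. Writing $d=d(h)$,

$$\frac{nd}{\kappa}\le n(p-q)\le D_n+a+4\sqrt{a\,nd}\le D_n+a+\frac{nd}{2\kappa}+8\kappa a.$$

Hence $nd\le2\kappa(D_n+a)+16\kappa^2a\le9c\,\kappa\sqrt{aK}$, using (1), $|Q_n|\le K$, and $\kappa^2a\le K$. So $d\le r_{n+1}$. ∎

The closing remark of [2] states a bound $O(\kappa\theta^2\log(|H|/\delta)\log^3T)$, with $\kappa$ to the first power. That version is false. Let $\mathcal X$ be a single point, let $H$ consist of the two constants, and let $\Pr[y=+1]=(1+1/\kappa)/2$ for an integer $\kappa$. Then $\theta=1$, and the suboptimal hypothesis has $\sqrt p-\sqrt q\le1/\kappa$. On $\mathcal E$, for $1\le n\le\kappa^2$, inequality (2) and $a_n\ge3$ give

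$$|A_n-B_n|\le\sqrt{2n}\left(1+2\sqrt{a_n}\right)\le4\sqrt{a_nn}.$$

By induction and (1), all of the first $T=\kappa^2$ labels are queried. For $\delta=1/4$ and large $\kappa$, this exceeds $O(\kappa\log^3\kappa)$.

## Appendix: The idealized threshold

This appendix is not needed for thresholds satisfying (1). Let $H_n$ be the set of hypotheses that agree with $h^*$ on all points synthesized in the first $n$ rounds, and let $M_n:=\max_{h\in H_n}(A_n+B_n)$. Once the unspecified constant in $\beta_n$ is large enough, the threshold $D_n=5n\bar\beta_n$ of [2] satisfies

$$9\sqrt{a_nM_n}\le D_n\le c\left(a_n+\sqrt{a_nM_n}\right).$$

Both theorems and Proposition 1 hold for such thresholds too. Since $M_n\le|Q_n|$, the upper bound in (1) still holds. Their proofs use the lower bound only through Lemma 3, so it suffices to reprove that lemma. The threshold now refers to $H_n$, and we follow the outline of Lemma 2 of [2], using (2).

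We show by induction that $L_n(h^*)-L_n(h_{n+1})\le D_n/3$ on $\mathcal E$, which implies $h^*\in V_n$. The case $n=0$ is trivial. Assume the statement for all times before $n$, so that Lemma 2 applies through time $n$.

Take $h\notin H_n$, and let $m+1\le n$ be the first synthesized round on which $h$ differs from $h^*$. Then $h\in H_m\setminus V_m$, and so $m\ge1$. Synthesis has not yet changed the counts of $h$, so

$$A_m-B_m=L_m(h)-L_m(h^*)>\tfrac23D_m\ge6\sqrt{a_m(A_m+B_m)}.$$

Dividing by $\sqrt{A_m}+\sqrt{B_m}\le\sqrt{2(A_m+B_m)}$ gives $\sqrt{A_m}-\sqrt{B_m}>4\sqrt{a_m}$. The sequence $a_n/n$ is nonincreasing, because $a_{n+1}-a_n\le2/n\le a_n/n$. So (2) at time $m$ gives

$$\sqrt p-\sqrt q>2\sqrt{a_m/m}\ge2\sqrt{a_n/n}.$$

Now (2) at time $n$ gives $A_n>B_n$, and Lemma 2 gives $L_n(h)>L_n(h^*)$.

Hence $h_{n+1}\in H_n$. For $h=h_{n+1}$, inequality (2) then yields

$$L_n(h^*)-L_n(h_{n+1})=B_n-A_n\le2\sqrt{a_n}\sqrt{2M_n}\le D_n/3.\qquad∎$$
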